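# On Universal Clustering under Arbitrary Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In universal clustering, facilities are opened before it is known which clients will appear, and the goal is small regret. We prove that this is no harder than ordinary clustering, whatever the constraint on the facilities. For every family of feasible sets, a black-box $\rho$-approximation for the median objective yields a bi-criteria $(O(1),O(\rho))$-approximation for universal $\ell_p$-clustering. The hidden constants are absolute. For a knapsack constraint, we obtain a deterministic $(O(1),O(1))$-approximation for every monotone symmetric norm, even when some clients are certain to appear. The $\ell_1$ case answers both questions left open by Deng (2021). Finally, we show that no black-box reduction exists for general families when some clients are certain to appear.

## 1 Introduction

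An instance of universal clustering has facilities $\mathcal F$, potential clients $\mathcal C$, and a metric $c$ on $\mathcal F\cup\mathcal C$ in which points may be co-located. It also has a family $\mathcal I$ of non-empty *feasible* subsets of $\mathcal F$, a monotone norm $\|\cdot\|$ on $\mathbb R^{\mathcal C}$, and a possibly empty set $C_f\subseteq\mathcal C$ of *fixed* clients.

Let $c_S$ be the vector of distances $c_{jS}=\min_{i\in S}c_{ij}$. Let $\|x\|_Q$ be the norm of $x$ after its coordinates outside $Q$ are set to zero. A *realization* is a set $Q$ with $C_f\subseteq Q\subseteq\mathcal C$. Its optimum and the *minimum regret* are
$$\mathsf{Opt}(Q)=\min_{O\in\mathcal I}\|c_O\|_Q,\qquad \mathsf{Mr}=\min_{S\in\mathcal I}\max_Q\big(\|c_S\|_Q-\mathsf{Opt}(Q)\big).$$
A set $S\in\mathcal I$ is an *$(\alpha,\beta)$-approximation* if $\|c_S\|_Q\le\alpha\,\mathsf{Opt}(Q)+\beta\,\mathsf{Mr}$ for every realization $Q$.

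Ganesh, Maggs and Panigrahi [12] introduced this model for a cardinality constraint. They obtained factors $(27,49)$ for $k$-median and $(O(p),O(p^2))$ for the $\ell_p$ norm, or $(O(p^2),O(p^2))$ with fixed clients. They also proved that achieving $\alpha<3$ or $\beta<2$ is NP-hard.

Their algorithms end by solving *clustering with discounts*. Given $r\in\mathbb R^{\mathcal C}_{\ge0}$, an $(\alpha,\beta)$-approximation for that problem is a set $S\in\mathcal I$ with
$$\|(c_S-\alpha r)^+\|\le\beta\min_{O\in\mathcal I}\|(c_O-r)^+\|.$$
For $k$-median, the discounts are the costs in a fractional solution, multiplied by the integrality gap. Deng [10] approximated median with discounts under matroid and knapsack constraints, and deduced a $(79.192,165.839)$-approximation for universal matroid median. The knapsack relaxation has no bounded gap, so universal knapsack median remained open there, both with and without fixed clients.

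Behind these questions lies a general one: does an approximation algorithm for a constrained median problem always give one for its universal version? An *exact* optimum for the full client set is a $(1,2)$-approximation [15]. In contrast, a $(1+\epsilon)$-approximate solution may have no finite guarantee [12]. The known approach to regret for NP-hard problems relies on a good relaxation and a problem-specific separation oracle [11, 12].

**Our contributions.** We answer the general question affirmatively. A *$\rho$-median oracle* for $\mathcal I$ receives any weighted client set and any metric on those clients and $\mathcal F$. It returns $S\in\mathcal I$ minimizing $\sum_jw_jc_{jS}$ within a factor $\rho$.

1. **Every constraint (Theorem 13).** Without fixed clients, a $\rho$-median oracle gives a randomized $(375,O(\rho))$-approximation for every weighted $\ell_p$ norm. The algorithm needs no other access to $\mathcal I$. Conversely, an $(\alpha,\beta)$-approximation for universal weighted median is an $(\alpha+\beta)$-median oracle. Thus the two problems have the same approximability up to an absolute constant, for every $\mathcal I$.

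2. **Knapsack, every symmetric norm (Theorem 16).** Under a knapsack constraint there is a deterministic $(O(1),O(1))$-approximation for every monotone symmetric norm, with or without fixed clients. The budget is not violated. This settles both problems of [10]. To our knowledge, general symmetric norms had not been handled even under a cardinality constraint.

3. **Equivalence with discounts (Theorem 17).** For matroids and knapsacks, universal median and median with discounts admit the same first factor, up to $1+\epsilon$. The first factor therefore drops from $27$ to $6.86$ for universal $k$-median, and from $79.192$ to $9.9$ for universal matroid median. The second factor becomes a larger constant.

4. **A limit (Theorem 18).** The first result cannot be extended to fixed clients.

Our algorithm *learns* the discounts. It maintains a guess of the distance from each client to the minimum-regret solution. If another feasible set serves many clients much better than guessed, the guess is too pessimistic, because the minimum-regret solution must nearly match that set. If no distribution over feasible sets gives every client a constant chance of meeting its guess, the guess is too optimistic. Each outcome gives a perceptron update. When neither occurs, the guess is a good discount vector. We have not optimized the constants.

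**Related work.** Matroid median and knapsack median have approximation ratios $7.081$ [17] and $6.387+\epsilon$ [13]; see [4] for recent progress on $k$-median. Chakrabarty and Swamy [7] gave a constant factor for $k$-clustering under any monotone symmetric norm. We use their idea of enumerating rounded cost profiles.

Chakrabarty and Negahbani [6] studied center problems with outliers under general constraint families. Bajpai et al. [2] treated non-uniform radii by filtering each scale separately and arranging the results in a forest. Lemma 9 is a randomized construction in that spirit, with pivots chosen as in [1]. Building a distribution from an approximation algorithm goes back to Carr and Vempala [5]; we use the reweighting method of [9]. Other borrowed tools are credited where they appear.

### 1.1 Organization

Section 2 reduces universal clustering to three subroutines. Section 3 implements them from a median oracle, and Section 4 implements them for a knapsack constraint. Section 5 derives the equivalence with discounts. The lower bound is in the appendix.

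## 2 Universal Clustering via Discounts

Let $n=|\mathcal F|+|\mathcal C|$ and $B(j,t)=\{i\in\mathcal F:c_{ij}\le t\}$. A set *hits* another if they intersect, and *misses* it otherwise. Norms are accessed through their values and subgradients, and arithmetic on these is treated as exact.

### 2.1 The Subroutines

Fix a minimum-regret solution $M$ and write $m=c_M$. Let $f(S)=\|c_S\|_{C_f}$, which is zero when there are no fixed clients. Fix $\gamma\in(1,2]$ and put $\kappa=\gamma/(\gamma-1)$.

**Lemma 1.** *If $O\in\mathcal I$ and $m_j\ge\gamma c_{jO}$ for all $j\in X$, then $\|m\|_X\le\kappa(\mathsf{Mr}+f(O))$.*

*Proof.* The realization $X\cup C_f$ gives
$$\|m\|_X\le\|c_O\|_{X\cup C_f}+\mathsf{Mr}\le\|m\|_X/\gamma+f(O)+\mathsf{Mr}.\qquad\square$$

Let $T_j=\{c_{ij}:i\in\mathcal F\}$. Call $r\in\mathbb R_{\geq 0}^{\mathcal C}$ *Lipschitz* if $|r_j-r_{j'}|\le c_{jj'}$ for all clients $j,j'$. For a given $r$, define
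$$G_a(S)=\|r\|_{\{j\,:\,a\,c_{jS}\le r_j\}}.$$
This measures the clients whom $S$ serves at least $a$ times better than $r$ predicts.

**Definition 2.** The following subroutines have parameters $a_1,a_2,\lambda,K\ge1$ and $\sigma,\theta\in(0,1)$.

- $\mathsf{Discount}(r)$ returns an $(\alpha_D,\beta_D)$-approximation for the discounts $r$.
- $\mathsf{Challenge}(r)$, for Lipschitz $r$, returns a list of feasible sets. For every $O\in\mathcal I$, some $S$ in the list has $G_\gamma(S)\ge G_{\gamma a_1}(O)/\lambda$ and $f(S)\le Kf(O)$.
- $\mathsf{Cover}(t,\omega,\Phi)$ receives radii $t_j\in T_j$, a probability vector $\omega$ on $\mathcal C$, and $\Phi\ge0$. It returns one of the following:
  - a set $S\in\mathcal I$ with $f(S)\le K\Phi$ and $\omega\{j:c_{jS}\le a_2t_j\}\ge\sigma$;
  - a *refutation*, which is a probability vector $g$ with $g\{j:c_{jO}>t_j\}>2\theta$ for every $O\in\mathcal I$ satisfying $f(O)\le\Phi$.

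### 2.2 Learning the Discounts

Put $A=\gamma a_2\alpha_D$, $\Lambda=2\kappa/\theta$ and $\ell=\lceil5\sigma^{-1}\log_2n\rceil$.

We try $\Phi=0$ and all values $\Phi=2^hc_{ij}\|e_j\|$, where $e_j$ is a unit coordinate vector and $0\le h\le\lceil\log_2n\rceil$. One of these lies in $[f(M),2f(M)]$, and we call it *correct*. We run Algorithm 1 for each $\Phi$ and output the recorded set with the least score over all runs.

> **Algorithm 1.** Set $z(j,t)=0$ for all $j\in\mathcal C$ and $t\in T_j$. Perform $\lfloor4n^2/\theta^2\rfloor+1$ rounds of the following steps.
>
> 1. Let $t_j=\min\{t\in T_j:z(j,t)\le\theta\}$ and $r_j=\min_{j'}(t_{j'}+c_{jj'})$.
> 2. Call $\mathsf{Cover}(t,\omega,\Phi)$ up to $\ell$ times. In each call, $\omega_j$ is proportional to $2^{-h_j}$, where $h_j$ counts the sets $S$ already returned in this round with $c_{jS}\le a_2t_j$.
> 3. As soon as a call returns a refutation $g$, add $\theta g_j/2$ to each $z(j,t_j)$, reset each $z(j,\max T_j)$ to $0$, and start the next round.
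> 4. If no call returns a refutation, choose $O'$ in $\mathsf{Challenge}(r)$ maximizing $v=G_\gamma(O')-\Lambda f(O')$. Record $S=\mathsf{Discount}(\gamma a_2r)$ with the *score* $\|(c_S-Ar)^+\|+A\lambda v^+$.
> 5. If $v>0$, let $Y=\{j:r_j>0,\ \gamma c_{jO'}\le r_j\}$. Take a subgradient $\xi$ of the norm at $r\mathbf 1_Y$, and put $g_j=\xi_jr_j/\|r\|_Y$ for $j\in Y$. Subtract $\theta g_j/2$ from $z(j,r_j^-)$, where $r_j^-$ is the largest element of $T_j$ strictly below $r_j$.

The vector $r$ is Lipschitz and satisfies $r\le t$. In Step 5, $r_j^-$ exists because $c_{jO'}<r_j$. Monotonicity of the norm gives $\xi_j\ge0$ on $Y$. So $g$ is a probability vector, and the subgradient inequality gives
$$g(X)\le\|r\|_X/\|r\|_Y\quad\text{for all }X\subseteq Y.\tag{1}$$

### 2.3 Analysis

The score certifies the quality of a set, whether or not $\Phi$ is correct.

**Lemma 3.** *If $S$ is recorded with score $s$, then every realization $Q$ satisfies*
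$$\|c_S\|_Q\le s+\gamma a_1A\,\mathsf{Opt}(Q)+A\lambda\Lambda Kf(O),$$
*where $O$ is optimal for $Q$.*

*Proof.* By the choice of $O'$, we have $v\ge G_{\gamma a_1}(O)/\lambda-\Lambda Kf(O)$. Splitting $Q$ according to whether $\gamma a_1c_{jO}\le r_j$ gives
$$\|r\|_Q\le\gamma a_1\|c_O\|_Q+G_{\gamma a_1}(O).$$
Substitute both bounds into $\|c_S\|_Q\le\|(c_S-Ar)^+\|+A\|r\|_Q$. $\square$

The next lemma takes the place of a bound on the integrality gap.

**Lemma 4.** *In a round that reaches Step 4,*
$$\|(m-\gamma a_2r)^+\|\le(2\kappa/\sigma)(\mathsf{Mr}+K\Phi).$$

*Proof.* Let $S_1,\dots,S_\ell$ be the sets returned in Step 2. Each one multiplies $\sum_j2^{-h_j}$ by at most $1-\sigma/2$. At the end, $2^{-h_j}\le ne^{-\sigma\ell/2}$, and hence $h_j\ge\sigma\ell/2$ for every $j$.

If $r_j=t_{j'}+c_{jj'}$, a set within distance $a_2t_{j'}$ of $j'$ is within distance $a_2r_j$ of $j$. Thus each client $j$ has $c_{jS_h}\le a_2r_j$ for at least $\sigma\ell/2$ indices $h$.

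Let $X=\{j:m_j\ge\gamma a_2r_j\}$ and $X_h=\{j\in X:c_{jS_h}\le a_2r_j\}$. Then $(\sigma\ell/2)\,m\mathbf 1_X\le\sum_hm\mathbf 1_{X_h}$. By Lemma 1, each of the $\ell$ summands has norm at most $\kappa(\mathsf{Mr}+K\Phi)$. Finally, $(m-\gamma a_2r)^+\le m\mathbf 1_X$. $\square$

**Lemma 5.** *For the correct $\Phi$, some round reaches Step 4 with $v\le\Lambda\,\mathsf{Mr}$.*

*Proof.* Suppose not. We use the perceptron potential [20]. Let $z^\star(j,t)=\mathbf 1[m_j>t]$ and
$$\Psi=\sum_{j,t}(z(j,t)-z^\star(j,t))^2.$$
Initially $\Psi\le n^2$. We obtain a contradiction by showing that each round lowers $\Psi$ by at least $\theta^2/4$.

In Step 3, the updated entries have $z\le\theta$. The $g$-average of $z^\star$ on these entries exceeds $2\theta$, because $f(M)\le\Phi$. So $\Psi$ changes by at most $\theta(\theta-2\theta)+\theta^2/4$. The reset does not increase $\Psi$, since $z^\star(j,\max T_j)=0$.

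In Step 5, the updated entries have $z>\theta$, since $r_j^-<t_j$. The $g$-average of $z^\star$ on them is $g(X)$, where $X=\{j\in Y:m_j\ge r_j\}$. Lemma 1 applies to $X$ and $O'$. Also, $v>\Lambda\,\mathsf{Mr}$ means that $\|r\|_Y>\Lambda(\mathsf{Mr}+f(O'))$. By (1),
$$g(X)\le\frac{\|m\|_X}{\|r\|_Y}\le\frac{\kappa(\mathsf{Mr}+f(O'))}{\|r\|_Y}\le\frac\theta2.$$
So $\Psi$ changes by at most $-\theta(\theta-\theta/2)+\theta^2/4=-\theta^2/4$. $\square$

**Theorem 6.** *Let $\alpha_0=\gamma^2a_1a_2\alpha_D$ and $\beta_0=2\kappa(\beta_D/\sigma+A\lambda/\theta)$. The algorithm makes $\mathrm{poly}(n,1/\sigma,1/\theta)$ subroutine calls. Its output is an $(\alpha_0,\beta_0)$-approximation if $C_f=\emptyset$, and an $(\alpha_0+2K\beta_0,(2K+1)\beta_0)$-approximation in general.*

*Proof.* Take the correct $\Phi$ and the round given by Lemma 5. By Lemma 4, its score is at most
$$(2\kappa\beta_D/\sigma)(\mathsf{Mr}+K\Phi)+A\lambda\Lambda\,\mathsf{Mr}.$$
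The output has no larger score, and we apply Lemma 3 to it. If $C_f=\emptyset$, then $\Phi=f(O)=0$. In general, $f(O)\le\mathsf{Opt}(Q)$ and $\Phi\le2\|m\|_Q\le2(\mathsf{Opt}(Q)+\mathsf{Mr})$. $\square$

## 3 Universal Clustering under Arbitrary Constraints

In this section $C_f=\emptyset$, and $\mathcal I$ is given only by a $\rho$-median oracle. The norm is $(\sum_jw_j|x_j|^p)^{1/p}$, with positive weights and an integer $p\ge1$. Each randomized step is repeated polynomially many times and the best outcome is kept. All steps then succeed with high probability.

### 3.1 Laminar Families and Discounts

**Lemma 7.** *Given a laminar family of non-empty subsets of $\mathcal F$ with weights $u_L>0$, one oracle call finds a feasible set whose total missed weight is within a factor $\rho$ of the minimum.*

*Proof.* View the family as a tree rooted at $\mathcal F$. The root is never missed, so ignore its weight and assume there is another member. Let $U(L)$ be the total weight in the subtree of $L$, and let $U'(L)$ be the sum of $U$ over the children of $L$.

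Define masses by $\mu(\mathcal F)=1$ and $\mu(L)=\mu(P)U(L)/U'(P)$, where $P$ is the parent of $L$. Define heights by $h(L)=U'(L)/\mu(L)$. Leaves have height zero, and
$$\mu(L)\big(h(P)-h(L)\big)=U(L)-U'(L)=u_L.$$

Place each facility at the smallest node containing it, and place a client of weight $\mu(L)$ at each leaf $L$. Let the distance between distinct points be the height of their lowest common ancestor. This is an ultrametric.

Under a non-empty set $S$, a client pays the sum of $h(P)-h(L)$ over the missed nodes $L$ on its path to the root. The clients in the subtree of $L$ have total weight $\mu(L)$. Therefore the median cost of $S$ equals its missed weight. $\square$

Given a list of non-empty sets with positive weights, *pivoting* repeats the following step until the list is empty. Pick a remaining set, the *pivot*, with probability proportional to its weight. Assign to it all remaining sets that intersect it, including itself, and remove them. The pivots are pairwise disjoint.

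**Lemma 8.** *For each set $B$ in the list, the expected total weight assigned to $B$ equals its own weight $u_B$.*

*Proof.* Consider a step at which $B$ remains. Let $U$ be the remaining weight, and let $N$ be the weight of the remaining sets that intersect $B$. In this step, $B$ receives expected weight $(u_B/U)N$ and is removed with probability $N/U$. Sum over the steps, noting that $B$ is removed exactly once. $\square$

**Lemma 9.** *Given weighted non-empty balls $B=B(j,t)$, we can sample non-empty sets $L(B)\subseteq B(j,20t)$ that form a laminar family. For every fixed $O\subseteq\mathcal F$,*
$$\mathbb E\Big[\sum_{B:\,O\cap L(B)=\emptyset}u_B\Big]\le\sum_{B:\,O\cap B=\emptyset}u_B.$$

*Proof.* The *level* of a ball is its radius rounded up to a power of $4$; radius zero has level zero. We process levels in increasing order and maintain a partition of $\mathcal F$ into blocks, initially singletons. Before level $R$, every block will have diameter at most $R$.

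For each ball $B$ of level $R$, let $B^+$ be the union of the blocks that it meets. Pivot on the sets $B^+$ with weights $u_B$. Let $L(B)$ be the pivot to which $B^+$ is assigned, and merge each pivot into one block. The new blocks have diameter at most $R+2R+R=4R$, which maintains the invariant. Blocks only merge, so the sets $L(B)$ are laminar.

Suppose $B=B(j,t)$ has pivot $B_0^+$. Some block meets both $B$ and $B_0$. From $j$, we can reach any point of $B_0^+$ by going to that block, crossing it, crossing $B_0$, and crossing one more block. The distance is at most $R+R+2R+R\le20t$.

If $O$ misses $B_0^+$, it misses $B_0$. The inequality now follows from Lemma 8. $\square$

**Lemma 10.** *$\mathsf{Discount}$ can be implemented with $(\alpha_D,\beta_D)=(20,40\rho)$.*

*Proof.* For each client $j$, let $t_0<\dots<t_h$ consist of $t_0=r_j$ and all numbers $c_{ij}$ and $c_{ij}/20$ that exceed $r_j$. For $k<h$, give the ball $B(j,t_k)$ the weight
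$$w_j\big((t_{k+1}-r_j)^p-(t_k-r_j)^p\big).$$
By telescoping, the balls missed by a set $S$ weigh $\|(c_S-r)^+\|^p$. Those whose $20$-fold enlargements are missed weigh $\|(c_S/20-r)^+\|^p$.

Let $D=\min_{O\in\mathcal I}\|(c_O-r)^+\|^p$, and let $E$ be the weight of the empty balls. Apply Lemma 9 to the other balls, moving the weight of each $B$ to $L(B)$. With probability at least $1/2$, an optimal solution misses laminar weight at most $2(D-E)$. Lemma 7 then gives $S$ with
$$\|(c_S/20-r)^+\|^p\le E+2\rho(D-E)\le2\rho D.\qquad\square$$

### 3.2 Hitting Disjoint Sets

The other two subroutines must *maximize* the weight that is hit. Lemma 7 says nothing about this when every solution misses more than a $1/\rho$ fraction of the weight. We therefore merge sets at random until a good solution misses very few of them.

For non-negative integers $b=(b_\tau)$ with sum at most $q$, let $\langle b\rangle\in\mathbb R^q$ have $b_\tau$ entries equal to $2^\tau$ for each $\tau$, and zeros elsewhere.

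**Lemma 11.** *Given a set of at most $q$ integer indices $\tau$, we can list $q^{O(1)}$ sequences with the following property. For every $b$ as above, some listed $k\le b$ has $\|\langle k\rangle\|\ge\|\langle b\rangle\|/8$ for every monotone symmetric norm.*

*Proof.* Assume $b\ne0$, and let $\tau_0$ be the largest index in its support. Each of the following operations loses a factor of at most $2$.

First, round each positive $b_\tau$ down to a power of two.

Second, delete all indices below $\tau_0-\log_2q$. The deleted entries sum to at most $2^{\tau_0}$.

Third, scan the indices downwards, keeping an index only if its count exceeds all counts kept so far. Consider the deleted indices that lie exactly $h$ below the nearest kept index above them. Up to a permutation, their vector is dominated by $2^{-h}$ times the kept vector. Summing over $h\ge1$ bounds the loss.

The result is determined by $\tau_0$, a subset of at most $\log_2q+1$ indices, and a subset of the powers of two up to $q$. $\square$

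Fix $\theta=1/(16\lceil\sqrt\rho\rceil)$ for the rest of this section.

**Lemma 12.** *Given disjoint weighted subsets of $\mathcal F$ with total weight $U$, let $u(S)$ denote the weight hit by $S$. With high probability we can find $S\in\mathcal I$ such that:*

*(i) $u(S)\ge u(O)/(128\ln(4\rho))$ for every $O\in\mathcal I$;*

*(ii) if some $O\in\mathcal I$ has $u(O)\ge(1-2\theta)U$, then $u(S)\ge U/192$.*

*Proof.* Let $O$ maximize $u$. Class $\tau$ consists of the $n_\tau$ sets with weights in $[2^\tau,2^{\tau+1})$, and $O$ hits $h_\tau$ of them. Call an integer $b_\tau\ge0$ *admissible* if $b_\tau\le\min\{1,h_\tau\}$, or if
$$1\le b_\tau\le n_\tau\quad\text{and}\quad(1-h_\tau/n_\tau)^{\lfloor n_\tau/b_\tau\rfloor}\le\frac1{4\rho}.$$
Decreasing an admissible value keeps it admissible.

For each sequence $k$ from Lemma 11 with all $k_\tau\le n_\tau$, proceed as follows. Discard the classes with $k_\tau=0$. Split every other class uniformly at random into $k_\tau$ groups whose sizes differ by at most one. Give the union of each group the weight $2^\tau$, and apply Lemma 7. Return the best set found.

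Suppose $k$ is admissible, and let $V=\sum_\tau k_\tau2^\tau$. Then $O$ misses each group with probability at most $1/(4\rho)$. With probability at least $1/2$, it misses weight at most $V/(2\rho)$, and the returned set misses weight at most $V/2$. Each group hit by the returned set contains an original set that is hit. Hence, by Lemma 11, every admissible $b$ satisfies
$$u(S)\ge\frac1{16}\sum_\tau b_\tau2^\tau.$$

For (i), take $b_\tau=\max\{1,\lfloor h_\tau/(2\ln(4\rho))\rfloor\}$ when $h_\tau\ge1$, and $b_\tau=0$ otherwise. If $b_\tau>1$, then $\lfloor n_\tau/b_\tau\rfloor\ge(n_\tau/h_\tau)\ln(4\rho)$, so $b$ is admissible. Moreover, $\sum_\tau b_\tau2^\tau\ge u(O)/(8\ln(4\rho))$.

For (ii), consider a class in which $O$ misses more than an $8\theta$ fraction of the sets. It then misses more than a $4\theta$ fraction of the weight of that class. Such classes therefore weigh at most $U/2$ in total, and we give them $b_\tau=0$. In the other non-empty classes take $b_\tau=\max\{1,\lfloor n_\tau/2\rfloor\}\ge n_\tau/3$. This is admissible because $(8\theta)^2\le1/(4\rho)$. It gives $\sum_\tau b_\tau2^\tau\ge U/12$. $\square$

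### 3.3 Analysis

**Theorem 13.** *For any family $\mathcal I$ with a $\rho$-median oracle, there is a randomized $(375,O(\rho))$-approximation for universal weighted $\ell_p$-clustering without fixed clients. It succeeds with high probability and runs in time polynomial in the input size, $p$ and $\rho$. The hidden constant is absolute.*

*Proof.* Set $\gamma=5/4$. Lemma 10 provides $\mathsf{Discount}$.

*Cover.* We use Plesník's filter [21]. Scan the clients by non-decreasing $t_j$. Keep $j$ if $B(j,t_j)$ is disjoint from all balls kept so far. Otherwise, move its weight $\omega_j$ to a kept client whose ball it meets. Let $g$ be the resulting probability vector.

Apply Lemma 12 to the kept balls with weights $g$. If the resulting set hits weight at least $1/192$, return it. Every client $j$ whose weight lies on a hit ball is within distance $3t_j$ of this set. Otherwise return $g$, which is a refutation by Lemma 12(ii). Thus $a_2=3$ and $\sigma=1/192$.

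*Challenge.* Take $a_1=4$, so that $\gamma a_1=5$. For each facility $i$, apply Lemma 7 to the single set $\{i\}$. This finds a feasible set containing $i$ whenever one exists. Add these sets to the output list.

For each client with $r_j>0$, form the ball $B(j,r_j/5)$ with weight $w_jr_j^p$. Remove from these balls the facilities that belong to no feasible set, and discard empty balls.

If the balls of $j$ and $j'$ meet, the Lipschitz property gives $r_{j'}\le r_j+(r_j+r_{j'})/5$, so $r_{j'}\le3r_j/2$. The whole ball of $j'$ is then within distance $r_j/5+2r_{j'}/5\le r_j/\gamma$ of $j$.

Pivot on the balls, and give each pivot the total weight assigned to it. By the previous paragraph, $G_\gamma(S)^p$ is at least the pivot weight hit by $S$. Apply Lemma 12 to the pivots and add the result to the list.

Let $O$ attain $\Gamma=\max_{O\in\mathcal I}G_5(O)^p$. If one ball has weight at least $\Gamma$, a set listed at the start already has $G_\gamma^p\ge\Gamma$. Otherwise the total weight is at most $n\Gamma$. By Lemma 8, the pivot weight hit by $O$ has mean $\Gamma$, so it is at least $\Gamma/2$ with probability at least $1/(2n)$. Repetition and Lemma 12(i) give $\lambda=256\ln(4\rho)$.

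Theorem 6 now yields
$$\alpha_0=\tfrac{25}{16}\cdot4\cdot3\cdot20=375,\qquad\beta_0=O\big(\rho+\sqrt\rho\,\ln(4\rho)\big)=O(\rho).\qquad\square$$

*Remark.* An optimal solution for all of $\mathcal C$ has regret at most $\mathsf{Opt}(\mathcal C)$. Hence an $(\alpha,\beta)$-approximation for universal weighted median is an $(\alpha+\beta)$-median oracle, which is the converse stated in the introduction.

## 4 Universal Knapsack Clustering

Now each facility has a size $s_i\ge0$, and a non-empty set is feasible if its total size is at most $W$. The norm is any monotone symmetric norm, and fixed clients are allowed.

We need a rounding lemma in the style of Beck and Fiala [3] and Karp et al. [14].

**Lemma 14.** *Consider finitely many groups of options, with a probability distribution on each group. Each option has a cost and a non-negative vector whose entries sum to at most $L$. In polynomial time we can select one option per group so that the total cost is at most its expectation, and each coordinate of the total vector is within $2L$ of its expectation.*

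*Proof.* Use a variable in $[0,1]$ for each option. Require each group to sum to $1$ and each coordinate to equal its expectation. Move to a minimum-cost vertex and fix its integral variables.

If $e>0$ variables are fractional, at least $e$ equations involve them. At most $e/2$ of these are group equations, so at least $e/2$ are coordinate equations. In one of the latter, the coefficients of the fractional variables sum to at most $2L$. Drop that equation and repeat. Its coordinate subsequently changes by at most $2L$. $\square$

A *target system* consists of disjoint client sets $J_\tau$, called *types*. Each type has a radius $u_\tau$, an integer cap $k_\tau\ge1$ and a price $g_\tau\ge0$. We require that each facility lies in $\bigcup_{j\in J_\tau}B(j,u_\tau)$ for at most two types. Define the profit
$$\pi_a(S)=\sum_\tau g_\tau\min\big\{k_\tau,\ |\{j\in J_\tau:c_{jS}\le au_\tau\}|\big\}.$$

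All three subroutines will follow from the next lemma, which we prove in Sections 4.1 and 4.2. Set $K=2142$.

**Lemma 15.** *Given thresholds $d\in[0,\infty]^{\mathcal C}$ and a target system, we can compute a list of feasible sets in polynomial time. For every feasible $O$, some listed $S$ satisfies*
$$\|c_S\|_{\{j:\,c_{jS}>17d_j\}}\le K\|c_O\|_{\{j:\,c_{jO}>d_j\}}\qquad\text{and}\qquad\pi_3(S)\ge\pi_1(O)/57.$$

### 4.1 The Relaxation

Fix $O$, and let $v_j=c_{jO}\mathbf 1[c_{jO}>d_j]$. We make two guesses. The list has one set for each combination of guesses whose relaxation is feasible.

*The cost profile.* We may assume that some distance is positive. The *levels* are the powers of two from $t_{\min}$ to $t_{\max}$. Here $17t_{\min}$ is below the least positive distance, and $t_{\max}$ is at least the largest distance. Put
$$n_t=|\{j:v_j>t\}|=|\{j:c_{jO}>\max\{t,d_j\}\}|.$$
Guess $v_{\max}=\max_jv_j$. For levels $t\ge v_{\max}/n$, guess $N_t$, which is $n_t$ rounded up to a power of two, with zero left unchanged. For lower levels set $N_t=2^{\lceil\log_2n\rceil}$. The sequence is non-increasing, with $O(\log n)$ undetermined entries and $O(\log n)$ possible values. So there are polynomially many guesses.

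*The best single facility.* Guess $i^\star\in O$ maximizing $\pi^\star=\pi_3(\{i^\star\})$, and delete all facilities $i$ with $\pi_3(\{i\})>\pi^\star$. Deduct $s_{i^\star}$ from $W$ and set the size of $i^\star$ to zero. We will add $i^\star$ to the solution at the end.

Let $H_\tau$ consist of the facilities in $\bigcup_{j\in J_\tau}B(j,u_\tau)$ that have at least $k_\tau$ clients of $J_\tau$ within distance $3u_\tau$. For $j\in J_\tau$, put $P_j=B(j,u_\tau)\setminus H_\tau$.

The relaxation has variables $y\in[0,1]^{\mathcal F}$ and $x_\tau\in[0,k_\tau]$. It maximizes $\sum_\tau g_\tau x_\tau$ subject to $\sum_is_iy_i\le W$, $y(\mathcal F)\ge1$, and
$$\sum_j\big(1-y(B(j,\max\{t,d_j\}))\big)^+\le N_t\quad\text{for every level }t,\tag{K1}$$
$$y(B(q,3R))\ge1\quad\text{whenever }|\{j:d_j\le R,\ c_{jq}\le2R\}|>N_t,\tag{K2}$$
$$x_\tau\le k_\tau\min\{1,y(H_\tau)\}+\sum_{j\in J_\tau}\min\{1,y(P_j)\}\quad\text{for every }\tau.\tag{K3}$$
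Constraint (K2) ranges over clients $q$, levels $t$ and radii $R\ge t$. It adapts Kumar's radius bounds [18]. Only the least qualifying $R$ matters for each $(q,t)$. Auxiliary variables therefore turn the relaxation into a linear program of polynomial size.

The indicator vector of $O$ satisfies (K1). It also satisfies (K2): if $O$ missed $B(q,3R)$, all the counted clients would have $c_{jO}>R\ge\max\{t,d_j\}$. Finally, (K3) allows each $x_\tau$ to equal the capped count in $\pi_1(O)$. So an optimal solution $(x,y)$ has value $\mathrm{LP}\ge\pi_1(O)$.

### 4.2 Iterative Rounding

**Bundles and options.** We use the bundling and matching of Charikar and Li [8]. Let $h_j$ be the least radius with $y(B(j,h_j))\ge1/2$. Scan the clients by non-decreasing $h_j$. Assign $j$ to an existing *center* within distance $2h_j$ if there is one. Otherwise make $j$ a center, assigned to itself.

For a center $q$, let $\delta_q$ be its distance to the nearest other center, or $\infty$ if there is none. Then $\delta_q>2h_q$. The open balls of radius $\delta_q/2$ around the centers are disjoint, and each has $y$-mass at least $1/2$. The *bundle* of $q$ takes mass from its ball, nearest first, until it has one unit or exhausts the ball.

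Let $q$ draw a facility with probability equal to that facility's mass in the bundle. With the remaining probability, which is at most $1/2$, it draws nothing. A sole center always draws a facility, since $y(\mathcal F)\ge1$.

Repeatedly match the two closest unmatched centers. Then form the following groups.

- Each matched pair is a group. Its options are the joint outcomes of the two draws, coupled so that at least one facility is drawn.
- An unmatched center is a group whose options are the outcomes of its draw.
- Each facility has a group that draws it with probability equal to its mass outside the bundles.

Discard options of probability zero. In expectation, facility $i$ is drawn $y_i$ times.

Let $\Delta_q$ be the distance from $q$ to the facility it draws, or $\delta_q/2$ if it draws nothing. By construction,
$$\Pr[\Delta_q>R]\le\big(1-y(B(q,R))\big)^+\quad\text{for all }R\ge0.\tag{2}$$
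For any selection of one option per group, the set $S$ of drawn facilities satisfies
$$c_{qS}\le5\Delta_q.\tag{3}$$
To see this, suppose $q$ draws nothing, and let $q'$ be its nearest center. The first of $q,q'$ to be matched belongs to a pair of length at most $\delta_q$. One member of that pair draws a facility within distance $\delta_q/2$ of itself. So $c_{qS}\le5\delta_q/2$.

We now define the vectors to which Lemma 14 will be applied.

**Coordinates for the distances.** Let $\chi_q$ count the clients $j$ assigned to $q$ with $3\max\{h_j,d_j\}<\Delta_q$. Put
$$Z_t=\sum_q\chi_q\mathbf 1[3t<\Delta_q].$$
If $j$ is assigned to $q$ and $R=\max\{t,h_j,d_j\}$, then $B(q,3R)\supseteq B(j,\max\{t,d_j\})$. Hence (2) and (K1) give $\mathbb E Z_t\le N_t$.

Moreover, in every option, $3t<\Delta_q$ implies $\chi_q\le N_t$. Indeed, let $R$ be the maximum of $t$ and all values $h_j,d_j$ of the counted clients. Then $3R<\Delta_q$, so (2) gives $y(B(q,3R))<1$. The counted clients have $d_j\le R$ and $c_{jq}\le2R$, so (K2) gives the bound. In particular, $Z_t=0$ whenever $N_t=0$.

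For each distinct positive value of $N_t$, take the least level with that value and create the coordinate $Z_t/N_t$. These values are distinct powers of two, and $q$ contributes only when $N_t\ge\chi_q$. Thus each center contributes at most $2$ in total.

**Coordinates for the profit.** Within type $\tau$, scan the clients with $y(P_j)>0$ by non-increasing $y(P_j)$. Make $P_j$ a *part* if it is disjoint from the earlier parts of this type. In either case, attach $j$ to a part that meets $P_j$.

Let $\mathrm{val}(P)$ be the number of clients attached to $P$. Each facility of $P$ is within distance $3u_\tau$ of all these clients and lies outside $H_\tau$. Thus $\mathrm{val}(P)<k_\tau$. Add $H_\tau$ as another part, with value $k_\tau$. By (K3) and the scan order,
$$\sum_{P\text{ of type }\tau}\mathrm{val}(P)\min\{1,y(P)\}\ge x_\tau.$$

Let $X_P$ be the number of drawn facilities in $P$, counted with multiplicity, divided by $\max\{1,y(P)\}$. Then $\mathbb EX_P=\min\{1,y(P)\}$. Choose $\nu_\tau\in[0,1]$ so that
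$$E_\tau=\nu_\tau\sum_{P\text{ of type }\tau}\mathrm{val}(P)X_P$$
has mean $x_\tau$.

Create the coordinates $X_P$ and $E_\tau/k_\tau$, and the single coordinate $\sum_\tau g_\tau E_\tau/\pi^\star$. If $\pi^\star=0$, omit the last one, since then $\pi_1(O)=0$. A drawn facility $i$ lies in at most two parts, and it adds at most $\pi_3(\{i\})\le\pi^\star$ to $\sum_\tau g_\tau E_\tau$. So it contributes at most $2+2+1=5$ in total.

**The integral solution.** An option involves at most two centers and two facilities. Apply Lemma 14 with $L=14$ and with sizes as costs. Let $S$ consist of the drawn facilities and $i^\star$. It is feasible for the original budget, and
$$Z_t\le29N_t,\qquad X_P\le29,\qquad E_\tau\le29k_\tau,\qquad\sum_\tau g_\tau E_\tau\ge\mathrm{LP}-28\pi^\star.$$
The first bound holds at every level, because $Z_t$ is non-increasing in $t$.

The capped count of type $\tau$ in $\pi_3(S)$ is at least $\min\{k_\tau,\sum_{P\text{ hit}}\mathrm{val}(P)\}$, where the sum is over parts of that type. This is at least $E_\tau/29$. Therefore
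$$\pi_3(S)\ge\max\{\pi^\star,(\mathrm{LP}-28\pi^\star)/29\}\ge\mathrm{LP}/57.$$

Next let $v'_j=c_{jS}\mathbf 1[c_{jS}>17d_j]$, and consider the clients with $v'_j>17t$. Those with $h_j>\max\{t,d_j\}$ each contribute more than $1/2$ to (K1), so there are at most $2N_t$ of them. Any other such client, assigned to $q$, satisfies
$$17\max\{t,h_j,d_j\}<c_{jS}\le2h_j+5\Delta_q$$
by (3). It is therefore counted in $Z_t$. In all, at most $31N_t$ entries of $v'$ exceed $17t$.

Suppose the $k$-th largest entry of $v'$ is positive, and let $t$ be the largest level with $17t$ below it. The entry is at most $34t$, and $k\le31N_t$. Either $t<v_{\max}/n$, or $k\le62n_t$. In the latter case, the $\lceil k/62\rceil$-th largest entry of $v$ exceeds $t$. Writing $\downarrow$ for decreasing order, we get
$$(v')^\downarrow_k\le34\big(v^\downarrow_{\lceil k/62\rceil}+v_{\max}/n\big).$$
Symmetry and the triangle inequality give $\|v'\|\le34(62+1)\|v\|=K\|v\|$. This proves Lemma 15. $\square$

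### 4.3 Analysis

**Theorem 16.** *Universal clustering under a knapsack constraint has a deterministic polynomial-time $(O(1),O(1))$-approximation for every monotone symmetric norm, with or without fixed clients. The constants do not depend on the norm.*

*Proof.* Set $\gamma=2$ and $\theta=1/4$. We implement the subroutines with absolute constants and apply Theorem 6.

*Discount.* Use Lemma 15 with $d=2r$ and no targets. Return the listed set minimizing $\|(c_S-34r)^+\|$. If $c_{jO}>2r_j$, then $c_{jO}\le2(c_{jO}-r_j)$. So $(\alpha_D,\beta_D)=(34,2K)$.

For the other two subroutines, set $d_j=0$ on $C_f$ and $d_j=\infty$ elsewhere. The first guarantee of Lemma 15 then reads $f(S)\le Kf(O)$.

*Cover.* Filter the balls as in Theorem 13 to obtain $g$. Make each kept client $j$ a type with radius $t_j$, cap $1$ and price $g_j$. Return a listed set with $f(S)\le K\Phi$ and $\pi_3(S)\ge1/114$ if one exists. Otherwise return $g$, which is a refutation by Lemma 15.

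Each client $j$ is within distance $2t_j$ of its kept client, whose radius is at most $t_j$. Thus $a_2=5$ and $\sigma=1/114$.

*Challenge.* Let $J_\tau=\{j:2^\tau\le r_j<2^{\tau+1}\}$ and $u_\tau=2^\tau/8$. If the balls of $j$ and $j'$ meet, the Lipschitz property gives $r_{j'}\le9r_j/7$. So each facility lies in balls of at most two types.

Try each sequence $k$ from Lemma 11 with all $k_\tau\le|J_\tau|$ as the caps, omitting types with $k_\tau=0$. Take a subgradient of the norm at $\langle k\rangle$. Let $g_\tau$ be $2^\tau$ times its average over the entries of type $\tau$. For $k'\le k$, average the subgradient inequality over all choices of $k'_\tau$ entries from each type. This gives
$$\sum_\tau g_\tau k'_\tau\le\|\langle k'\rangle\|,$$
with equality at $k'=k$. Since $3u_\tau\le r_j/2$ and $2^\tau\le r_j$ on $J_\tau$, every set $S$ has $\pi_3(S)\le G_2(S)$. Return the union of the lists from Lemma 15.

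Given $O$, let $b_\tau$ count the clients of $J_\tau$ with $16c_{jO}\le r_j$. These clients have $c_{jO}\le u_\tau$. For the sequence $k\le b$ supplied by Lemma 11,
$$\pi_1(O)=\|\langle k\rangle\|\ge\|\langle b\rangle\|/8\ge G_{16}(O)/16.$$
Thus $a_1=8$ and $\lambda=16\cdot57$. $\square$

## 5 Application

In *maximum coverage over $\mathcal I$*, we are given arbitrary weighted subsets of $\mathcal F$ and seek a feasible set hitting the most weight. This problem has constant-factor approximations for matroids [19] and knapsacks [16]. For such families, our reduction loses almost nothing in the first factor.

**Theorem 17.** *Consider a weighted $\ell_p$ norm without fixed clients, and let $\gamma\in(1,2]$ and $\kappa=\gamma/(\gamma-1)$.*

*(i) Suppose maximum coverage over $\mathcal I$ has a constant-factor approximation. Then an $(\alpha,\beta)$-approximation for clustering with discounts gives a $(\gamma^2\alpha,O(\kappa(\alpha+\beta)))$-approximation for universal clustering.*

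*(ii) For every $\mathcal I$, an $(\alpha,\beta)$-approximation for universal clustering gives a $(\gamma\alpha,\kappa(\alpha+\beta))$-approximation for clustering with discounts.*

*Proof.* (i) Let $\lambda$ be the coverage ratio. For $\mathsf{Challenge}$, cover the balls $B(j,r_j/\gamma)$ with weights $w_jr_j^p$. For $\mathsf{Cover}$, cover the balls $B(j,t_j)$ with weights $\omega_j$. Return the resulting set if it hits weight at least $1/(2\lambda)$, and return $\omega$ otherwise. Theorem 6 applies with $a_1=a_2=1$, $\theta=1/4$ and $\sigma=1/(2\lambda)$.

(ii) Given discounts $r$, put $c'_{ij}=\max\{c_{ij},r_j\}$ on the complete facility–client bipartite graph. Every path from $j$ to $i$ has length at least $c_{ij}$ and at least $r_j$. So shortest paths extend $c'$ to a metric without changing these values.

Every set $S$ has $c'_S=r+(c_S-r)^+$. Let $D$ be the optimum of the discount instance. In the new metric, $\mathsf{Mr}\le D$ and $\mathsf{Opt}(Q)\le\|r\|_Q+D$. For the universal solution $S$ and $Q=\{j:c_{jS}>\gamma\alpha r_j\}$,
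$$\|c_S\|_Q\le\alpha\|r\|_Q+(\alpha+\beta)D\le\|c_S\|_Q/\gamma+(\alpha+\beta)D.$$
Hence $\|(c_S-\gamma\alpha r)^+\|\le\|c_S\|_Q\le\kappa(\alpha+\beta)D$. $\square$

*Remark.* Deng [10] gives a $(6.851,5.479)$-approximation for $k$-median with discounts. For matroid median with discounts, that paper gives factors $\big(\frac{\tau(3\tau-1)}{\tau-1},\frac{3\tau-1}{\ln\tau}\big)$ for every $\tau>1$, and the first has minimum $5+2\sqrt6<9.9$. Taking $\gamma$ close to $1$ yields a $(6.86,O(1))$-approximation for universal $k$-median and a $(9.9,O(1))$-approximation for universal matroid median.

## A Arbitrary Constraints with Fixed Clients

**Theorem 18.** *Consider an algorithm for universal median with fixed clients that accesses $\mathcal I$ only through membership queries and a $200$-median oracle. Suppose it makes $2^{o(\sqrt{|\mathcal F|})}$ queries and, for every $\mathcal I$, returns an $(\alpha,\beta)$-approximation with probability at least $1/2$. Then $\alpha+\beta=\Omega(\sqrt{|\mathcal F|})$.*

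*Proof.* Let $q=s^2$ for a large integer $s$, and take $q$ pairs of facilities $\{i^0,i^1\}$. A *transversal* contains exactly one facility from each pair. Let $\mathcal I_0$ contain all non-empty sets that miss some pair, and all transversals with at most $2s$ facilities of the form $i^1$.

Choose a uniformly random transversal $T$, and put $\mathcal I=\mathcal I_0\cup\{T\}$. The oracle returns a canonical optimum over $\mathcal I_0$, unless that optimum costs more than $200$ times as much as $T$. In that case it returns $T$. This is a $200$-median oracle.

*Laminar families rarely favor $T$.* Fix a weighted laminar family. Let $\mathrm{miss}(S)$ be the weight missed by $S$, and let $V=\min_{S\in\mathcal I_0}\mathrm{miss}(S)$. We claim that
$$\Pr[V>5\,\mathrm{miss}(T)]\le e^{-s/16}.\tag{4}$$

Let $I$ index the pairs that are members of the laminar family. The complement of every pair lies in $\mathcal I_0$. So each pair outside $I$ contains a singleton of weight at least $V/2$. If there are at least $s$ such pairs, $T$ misses one of these singletons with probability at least $1-2^{-s}$, and (4) follows.

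Otherwise $|I|\ge s$. Let $u_i$ be the weight of $\{i^1\}$, taken to be zero if it is not a member. Let $I'\subseteq I$ index the $s$ largest of these weights, and let $u^\star=\min_{i\in I'}u_i$. Put $U=\sum_{i\in I}\min\{u_i,u^\star\}\ge su^\star$.

A member that meets a pair in $I$ is either a singleton or contains that pair. Changing $T$ to use $i^0$ for all $i\in I\setminus I'$ therefore adds at most $U$ to its missed weight. The resulting transversal lies in $\mathcal I_0$, so $V\le\mathrm{miss}(T)+U$.

Also, $\mathrm{miss}(T)\ge\sum_{i\in I:\,i^1\notin T}\min\{u_i,u^\star\}$. This sum has mean $U/2$ and independent terms of size at most $U/s$. By the Chernoff bound, it is at least $U/4$ with probability at least $1-e^{-s/16}$. This proves (4).

*Queries rarely reveal $T$.* Fix a median query. Sample a laminar family as in Lemma 10, with $p=1$ and $r=0$, independently of $T$. Let $E$ be the weight of the empty balls. Every $S$ satisfies $\mathrm{cost}(S)/20\le E+\mathrm{miss}(S)$. For each fixed $T$, we have $\mathrm{miss}(T)\le2(\mathrm{cost}(T)-E)$ with probability at least $1/2$.

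If this event occurs and the oracle returns $T$, then
$$V>10\,\mathrm{cost}(T)-E\ge5\,\mathrm{miss}(T).$$
By (4), the query returns $T$ with probability at most $2e^{-s/16}+2^{-q}$, where the last term accounts for the canonical optimum being $T$. A fixed membership query or output equals $T$ with probability at most $2^{-q}$.

Now apply a union bound along the execution that receives the answers for $\mathcal I_0$. With probability $1-o(1)$, the actual execution coincides with it and does not output $T$.

*Only $T$ is a good universal solution.* Put the two facilities of each pair at distance $1$, and different pairs at distance $q^3$. Place one fixed client at each $i^0$ and $q$ other clients at each $i^1$.

The set $T$ costs at most $q^2$ in every realization, while a set missing a pair always costs at least $q^3$. Against a transversal in $\mathcal I_0$, the set $T$ loses at most $q$ on the fixed clients and at most $2sq$ on the others. Hence $\mathsf{Mr}\le(2s+1)q$.

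Let $Q$ consist of the fixed clients and the clients at the facilities $i^1\in T$. Then $\mathsf{Opt}(Q)\le q$. With probability $1-o(1)$ there are at least $q/3$ such facilities, and then every member of $\mathcal I_0$ costs at least $(q/3-2s)q$ on $Q$. Thus
$$\alpha+(2s+1)\beta\ge q/3-2s,$$
which gives $\alpha+\beta=\Omega(s)$. $\square$
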